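\documentclass[10pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm,mathtools,enumerate}
\usepackage{algorithm,algorithmic}
\usepackage[margin=1.2in]{geometry}

\newcommand{\iv}[1]{\boldsymbol{#1}}
\newcommand{\ol}[1]{\overline{#1}}
\newcommand{\ul}[1]{\underline{#1}}
\newcommand{\eps}{\varepsilon}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Oh}{\mathcal{O}}
\newcommand{\G}{\mathcal{G}}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}

\begin{document}

\title{Eigenvalues of symmetric interval matrices: the tridiagonal and
acyclic cases are polynomial, the pentadiagonal case is NP-hard}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We compute the exact range of every eigenvalue of a rational symmetric
tridiagonal interval matrix in polynomial time, with no assumption on the
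signs of eigenvectors. The method works whenever the graph of the matrix is a
forest. Each bound is attained at a matrix whose off-diagonal entries have the
least or the greatest admissible modulus, and forests are the only graphs for
which this always holds. High-precision computation remains polynomial if each
block of the graph has boundedly many uncertain edges, but it is NP-hard for
pentadiagonal matrices. For bounded treewidth we give an approximation scheme
with additive error relative to the norm of the matrix. Unless
$\mathrm{P}=\mathrm{NP}$, no minor-closed class of unbounded treewidth admits
such a scheme.
\end{abstract}

\section{Introduction}

Let
\begin{align*}
A=\begin{pmatrix}
 a_1 & b_1    &         & \\
 b_1 & a_2    & \ddots  & \\
     & \ddots & \ddots  & b_{n-1}\\
     &        & b_{n-1} & a_n
\end{pmatrix},
\end{align*}
where the entries vary independently in compact intervals
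$\iv a_i=[\ul a_i,\ol a_i]$ and $\iv b_i=[\ul b_i,\ol b_i]$. More generally, a
\emph{symmetric interval matrix} $\iv A$ is the set of real symmetric matrices
of order $n$ whose entries $a_{ij}$, $i\le j$, lie in prescribed compact
intervals $\iv a_{ij}$. Its \emph{graph} has an edge $ij$ whenever $i\ne j$ and
$\iv a_{ij}\neq[0,0]$. A \emph{vertex matrix} has every entry at an end-point
of its interval. With eigenvalues ordered as
$\lambda_1(A)\ge\dots\ge\lambda_n(A)$, our task is to find the eigenvalue sets
\[
[\ul\lambda_k,\ol\lambda_k]\coloneqq\{\lambda_k(A);\ A\in\iv A\},
\qquad k=1,\dots,n.
\]
We state the results for $\ol\lambda_k$. Applied to $-\iv A$, they give the
lower end-points.

For general $\iv A$, Hertz \cite{Her} expressed $\ol\lambda_1$ and
$\ul\lambda_n$ through exponentially many vertex matrices, and the problem is
NP-hard \cite{Hla15,Roh}. The other end-points are understood only in part
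\cite{Dei,HDT}, and they need not be attained at vertex matrices
\cite[Example~1]{HDT}. For tridiagonal matrices, Commer\c{c}on \cite{Com}
proposed an exact method built on Sturm sequences, and El-Gebeily et al.\
\cite{ElG} treated pencils in the same spirit. Jian \cite{Jia} determined the
sets of the two extreme eigenvalues. The closest work is by Hlad\'{\i}k
\cite{Hla17}, who sought a finite reduction to real eigenvalue problems with a
complexity bound. He reads an optimal vertex matrix off the $k$th eigenvector
of the midpoint matrix, and so obtains all eigenvalue sets in time $\Oh(n^3)$.
This requires \emph{sign invariancy}: the sign patterns of the eigenvectors
must stay the same throughout $\iv A$. His test of this condition is
exponential. The survey \cite[Section~2]{HlaS} lists polynomial computability
of the eigenvalue sets of a symmetric tridiagonal interval matrix as open. Two
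other tridiagonal problems on that list, the determinant range and the solution
hull, were recently proved NP-hard \cite{CS}, whereas regularity can be tested
in linear time \cite{BCL}.

We remove the sign invariancy assumption, answer the open question
affirmatively, and study how far the answer extends. Let $\rho$ be the largest
absolute row sum of a matrix in $\iv A$; we assume $\rho>0$. Consider
algorithms that, given rational $\iv A$, an index $k$ and a rational
$\eps\in(0,1)$, return $\ol\lambda_k$ with error at most $\eps\rho$. We speak
of a \emph{high-precision algorithm} if the time is polynomial in the input
length and $\log(1/\eps)$, and of an \emph{approximation scheme} if it is
polynomial in the input length and $1/\eps$. The results are as follows.
\begin{itemize}
\item If the graph is a forest, then after a normalization of signs each
$\ol\lambda_k$ is attained at a vertex matrix, which can be found in polynomial
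time (Theorem~\ref{thmForest}). Vertex attainment can fail on every other graph
(Proposition~\ref{propCycle}).
\item There is a high-precision algorithm if each block of the graph has
boundedly many uncertain edges (Theorem~\ref{thmBlocks}), and an approximation
scheme if the treewidth is bounded (Theorem~\ref{thmWidth}).
\item High-precision computation of $\ol\lambda_2$ is NP-hard for pentadiagonal
matrices, and for tridiagonal matrices bordered by one exactly known row and
column (Theorem~\ref{thmHard}).
\item Assuming $\mathrm{P}\ne\mathrm{NP}$, this determines the minor-closed
classes of graphs that admit an approximation scheme. Among the classes
generated by chordal graphs, it also determines those with a high-precision
algorithm (Theorem~\ref{thmClass}).
\end{itemize}

\section{Preliminaries}

We write $M[S]$ for a principal submatrix, $M[S,S']$ for a general submatrix,
and $M^{(r)}$ for $M$ without row and column $r$. Further,
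$E_r\coloneqq e_re_r^T$, the symbol $\preceq$ is the semidefinite order, and
$\|\cdot\|$ is the Euclidean or spectral norm. Note that $\|A\|\le\rho$ for all
$A\in\iv A$.

Let $n_+(M)$ be the number of positive eigenvalues of a symmetric matrix $M$.
We use three standard facts. The number $n_+$ is monotone with respect to
$\preceq$. Restricting a quadratic form to a hyperplane lowers $n_+$ by $0$ or
$1$. If $M[S]$ is nonsingular, the inertia of $M$ is the sum of the inertias of
$M[S]$ and of its Schur complement. Put
$N(\iv M)\coloneqq\max_{M\in\iv M}n_+(M)$. Then
\begin{equation}\label{eqTest}
\ol\lambda_k>t\iff N(\iv A-tI)\ge k.
\end{equation}
By monotonicity, the diagonal entries may be fixed at their upper end-points
when computing $N$ or $\ol\lambda_k$.

The next reduction is stated for paths in \cite{Hla17}.

\begin{proposition}\label{propSigns}
If the graph of $\iv A$ is a forest, the eigenvalue sets do not change when
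each off-diagonal interval $\iv a_{ij}$ is replaced by
$\{|a|;\ a\in\iv a_{ij}\}$.
\end{proposition}

\begin{proof}
Removing an edge $ij$ separates $i$ from $j$. Let $D$ be diagonal, with $-1$ on
the resulting component of $i$ and $1$ elsewhere. The similarity $A\mapsto DAD$
changes the sign of $a_{ij}=a_{ji}$ and nothing else.
\end{proof}

\section{Tridiagonal and acyclic case}

Let the graph of $\iv A$ be a forest, and choose a root in each component. Let
$T_v$ consist of $v$ and its descendants. Write $\iv a_v$ for the diagonal
entry at $v$, and $\iv b_v$ for the entry joining $v$ to its parent. By
Proposition~\ref{propSigns} we assume $\ul b_v\ge0$; note that $\ol b_v>0$.
Vertex matrices refer to this normalized form. In terms of the original data,
their off-diagonal entries have the least or the greatest admissible modulus.

For $d\in\R\cup\{+\infty\}$ and $b\ge0$ define
\[
\psi(d,b)\coloneqq\begin{cases}
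-b^2/d & \text{if } d\ne0,+\infty,\\
+\infty & \text{if } d=0,\ b>0,\\
0 & \text{otherwise.}
\end{cases}
\]
Given $t\in\R$, compute from the leaves upwards
\begin{equation}\label{eqSweep}
d_v(t)\coloneqq\ol a_v-t+\sum_{u\text{ child of }v}\psi\bigl(d_u(t),b_u(t)\bigr),
\qquad
b_v(t)\coloneqq\begin{cases}
\ol b_v & \text{if } d_v(t)\le0,\\
\ul b_v & \text{if } d_v(t)>0,
\end{cases}
\end{equation}
where $b_v(t)$ is omitted at the roots. Let $A(t)$ be the vertex matrix with
entries $\ol a_v$ and $b_v(t)$. For a real matrix, \eqref{eqSweep} is a form of
the algorithm of Jacobs and Trevisan \cite{JT}. On a path it is a Sturm count,
and the idea of adapting such counts to interval data belongs to
Commer\c{c}on \cite{Com}.

\begin{proposition}\label{propCount}
For every $t\in\R$,
\[
N(\iv A-tI)=n_+(A(t)-tI)=|\{v;\ d_v(t)>0\}|.
\]
The same holds for each submatrix $\iv A[T_v]$, counting only vertices of $T_v$.
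\end{proposition}

\begin{proof}
Allow diagonal entries $+\infty$, and define $n_+$ as the number of such
entries plus $n_+$ of the submatrix on the other indices. By the hyperplane
property, $n_+$ is still nondecreasing in each diagonal entry.

Let $u$ be a childless vertex with parent $v$, and let $M$ have entries
$m_{uu}=d$ and $m_{uv}=b$. Writing $[d>0]$ for the indicator, we claim that
\begin{equation}\label{eqLeaf}
n_+(M)=[d>0]+n_+\bigl(M^{(u)}+\psi(d,b)E_v\bigr).
\end{equation}
This is immediate if $d=+\infty$, $m_{vv}=+\infty$ or $b=0$. Otherwise, for
$d\ne0$ it is the Schur complement formula. For $d=0$, the block $M[\{u,v\}]$
has one positive and one negative eigenvalue, and its inverse has a zero at
position $(v,v)$. Its Schur complement is therefore $M$ with $u$ and $v$
deleted, which again gives \eqref{eqLeaf}.

The function $\psi(d,\cdot)$ is nondecreasing for $d\le0$ and nonincreasing for
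$d>0$. So, whatever the other entries are, $n_+(M)$ is maximized over
$b\in\iv b_u$ by $\ol b_u$ in the first case and by $\ul b_u$ in the second.
After this choice, \eqref{eqLeaf} leaves the same maximization problem on a
smaller forest with one modified diagonal entry. Start from the diagonal
$\ol a_v-t$ and remove the vertices from the leaves upwards. When $v$ is
removed, its diagonal entry equals $d_v(t)$, and it contributes $[d_v(t)>0]$;
this is also true of a root. The last assertion follows since \eqref{eqSweep}
on $T_v$ uses only $\iv A[T_v]$.
\end{proof}

The matrix $A(\ol\lambda_k)$ is tied to an unknown threshold.
Algorithm~\ref{alg} determines $A(t)$ for $t$ just below $\ol\lambda_k$ without
knowing this number, and it can use any solver for real eigenvalue problems.

\begin{algorithm}[t]
\caption{Computation of $\ol\lambda_k$ and of an optimal vertex matrix for a forest.\label{alg}}
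\begin{algorithmic}[1]
\STATE set the diagonal of $A$ to $\ol a$
\FOR{each non-root vertex $v$, children before parents}
\STATE $q\coloneqq\sum_{u\text{ child of }v}p_u$ and $\mu\coloneqq\lambda_{q+1}(A[T_v])$
\STATE compute $N(\iv A-\mu I)$ by \eqref{eqSweep}
\STATE if $N(\iv A-\mu I)\ge k$, set $(p_v,b_v)\coloneqq(q,\ol b_v)$;
       otherwise set $(p_v,b_v)\coloneqq(q+1,\ul b_v)$
\ENDFOR
\RETURN $A$ and $\lambda_k(A)$
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thmForest}
Let the graph of $\iv A$ be a forest, with the off-diagonal intervals
normalized as above, and let $1\le k\le n$.
\begin{enumerate}[(i)]
\item Algorithm~\ref{alg} returns a vertex matrix $A$ with
$\lambda_k(A)=\ol\lambda_k$. It computes at most $n$ single eigenvalues of
principal submatrices of $A$, and uses $\Oh(n^2)$ further arithmetic operations
and comparisons.
\item For $0<\eps<1$, a vertex matrix with
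$\lambda_k(A)\ge\ol\lambda_k-\eps\rho$ can be found in $\Oh(n\log(2/\eps))$
operations. All $2n$ end-points thus cost $\Oh(n^2\log(2/\eps))$ operations.
\item For rational data, a vertex matrix with $\lambda_k(A)=\ol\lambda_k$ can
be found in time polynomial in the input length.
\end{enumerate}
\end{theorem}

\begin{proof}
(i) Each function $\nu_v(t)\coloneqq N(\iv A[T_v]-tI)$ is monotone with values
in $\{0,\dots,n\}$. By Proposition~\ref{propCount},
\begin{equation}\label{eqDiff}
[d_v(t)>0]=\nu_v(t)-\sum_{u\text{ child of }v}\nu_u(t).
\end{equation}
Hence there is an interval $J=(t_0,\ol\lambda_k)$ on which each $\nu_v$ has a
constant value $p_v^*$, and $A(t)$ has a constant value $A^*$. By
\eqref{eqTest} and Proposition~\ref{propCount}, $\lambda_k(A^*)>t$ for all
$t\in J$, so $\lambda_k(A^*)=\ol\lambda_k$. Also $p_v^*=n_+(A^*[T_v]-tI)$ for
all $t\in J$, so $p_v^*$ is the number of eigenvalues of $A^*[T_v]$ that are at
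least $\ol\lambda_k$.

We show by induction that the algorithm computes $p_v^*$ and $b_v^*$. When it
reaches $v$, we have $A[T_v]=A^*[T_v]$ and $q=\sum_up_u^*<|T_v|$. By
\eqref{eqSweep} and \eqref{eqDiff}, the pair $(p_v^*,b_v^*)$ is either
$(q,\ol b_v)$ or $(q+1,\ul b_v)$. The first case occurs exactly when
$\mu<\ol\lambda_k$. By \eqref{eqTest}, this is the condition tested. Each test
costs $\Oh(n)$ operations.

(ii) Start from $t_-=-2\rho$ and $t_+=\rho$, and bisect using \eqref{eqTest},
keeping $t_-<\ol\lambda_k\le t_+$. Stop when $t_+-t_-\le\eps\rho$. By
Proposition~\ref{propCount}, $\lambda_k(A(t_-))>t_-$.

(iii) Clear the denominators. The characteristic polynomials of the vertex
matrices then have integer coefficients of polynomial length. Apply the root
separation bound \cite[Chapter~10]{BPR} to the product of two of them. It gives
a polynomially bounded $\ell$ such that distinct eigenvalues of vertex matrices
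differ by more than $2^{-\ell}$. By (i), running (ii) with
$\eps\rho\le2^{-\ell}$ yields an optimal matrix. The numbers involved have
polynomial length, since each finite $d_v(t)$ is a scalar Schur complement in a
principal submatrix of $A(t)-tI$, and hence a ratio of two minors.
\end{proof}

\begin{remark}
The sign rule of \cite{Hla17} becomes a certificate of optimality when it is
applied to the candidate instead of the midpoint. Let $A\in\iv A$ have diagonal
$\ol a$ and all $b_v>0$, and let $x$ be an eigenvector for
$\lambda=\lambda_k(A)$ with no zero entry. Denote the parent of $v$ by $v'$.
Suppose that $b_v=\ol b_v$ if $x_vx_{v'}>0$, and $b_v=\ul b_v$ otherwise.
Induction from the leaves, using $Ax=\lambda x$, gives
$d_v(\lambda)=-b_vx_{v'}/x_v$ and $b_v(\lambda)=b_v$. Hence
$N(\iv A-\lambda I)=n_+(A-\lambda I)<k$, that is, $\lambda=\ol\lambda_k$.
\end{remark}

The count of upper end-points in \cite[Proposition~4]{Hla17} also holds without
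sign invariancy.

\begin{proposition}
If the graph is a tree, then $\ol\lambda_k$ is attained with diagonal $\ol a$,
with $b_v=\ul b_v$ on $k-1$ edges, and with $b_v=\ol b_v$ on the other $n-k$
edges.
\end{proposition}

\begin{proof}
There are finitely many such choices, so by continuity it suffices to treat a
dense set of data. Let $r$ be the root. We may assume that all $\ul b_v>0$, and
that no vertex matrix $A$ with diagonal $\ol a$ shares an eigenvalue with
$A^{(r)}$. To see that the latter is a dense condition, fix positive $b_v$. The
resultant of the characteristic polynomials $\chi_A$ and $\chi_{A^{(r)}}$ is a
polynomial in the diagonal, and we need one diagonal where it does not vanish.
With $A_u=A[T_u]$ we have
\[
\frac{\chi_A(x)}{\chi_{A^{(r)}}(x)}
=x-a_r-\sum_{u\text{ child of }r}b_u^2\,\frac{\chi_{A_u^{(u)}}(x)}{\chi_{A_u}(x)}.
\]
By induction, choose the diagonals of the $A_u$ so that the fractions on the
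right are in lowest terms, and shift them so that the spectra of the $A_u$ are
disjoint. Then the fraction on the left is in lowest terms too.

Now take $A^*$ and $J$ from the proof of Theorem~\ref{thmForest}. By strict
interlacing, exactly $k-1$ eigenvalues of $(A^*)^{(r)}$ are at least
$\ol\lambda_k$. So for $t\in J$ exactly $k-1$ non-root vertices have
$d_v(t)>0$, and these are the vertices that receive $\ul b_v$.
\end{proof}

Vertex attainment does not extend to any other graph. For the triangle this was
known \cite{HDT}.

\begin{proposition}\label{propCycle}
If a graph $G$ contains a cycle, then there is a symmetric interval matrix with
graph $G$ and positive intervals on all edges for which $\ol\lambda_3$ is
attained at no vertex matrix.
\end{proposition}

\begin{proof}
Let $1,\dots,\ell$ be a cycle. Give its vertices the diagonal entry $0$, the
edge $12$ the weight $b$, and its other edges the weight $1$. Give the
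remaining vertices the diagonal entry $-3$ and the remaining edges a weight
$\theta$.

For $\theta=0$ and $b=1$, the eigenvalue $\mu=\lambda_2=\lambda_3=2\cos(2\pi/\ell)$
is double, and $x_1,x_2$ are coordinates on its eigenspace. The form $2x_1x_2$
is thus indefinite there. By first-order perturbation theory, $\mu$ splits into
$\mu+\kappa_\pm(b-1)+o(|b-1|)$ with $\kappa_-<0<\kappa_+$. So for some
$\beta\in(0,1)$, the eigenvalue $\lambda_3$ is larger at $b=1$ than at
$b=1\pm\beta$. This persists for a small $\theta>0$. Let $b$ range over
$[1-\beta,1+\beta]$ and keep all other entries fixed.
\end{proof}

\section{Checking sign invariancy}

Sign invariancy is no longer needed, but it can now be tested efficiently. For
tridiagonal matrices with all $\ul b_i>0$ we take it to mean, as in
\cite[Section~5]{Hla17}, that no eigenvector of any $A\in\iv A$ has a zero
entry. The test given there inspects on the order of $1.618^n$ index sets.

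\begin{proposition}
For a rational symmetric tridiagonal interval matrix with all $\ul b_i>0$, sign
invariancy is decidable in polynomial time.
\end{proposition}

\begin{proof}
By \cite[Proposition~7]{Hla17}, it fails exactly when, for some $A\in\iv A$ and
some $i$, the matrices $A[\{1,\dots,i-1\}]$ and $A[\{i+1,\dots,n\}]$ have a
common eigenvalue. These two matrices vary independently. So the condition says
that an eigenvalue set of the first interval submatrix meets an eigenvalue set
of the second. Theorem~\ref{thmForest}(iii) gives all $\Oh(n^2)$ end-points
involved as eigenvalues of rational matrices, and such numbers can be compared
in polynomial time.
\end{proof}

\section{Case of few uncertain edges in each block}

A \emph{block} of a graph is a maximal connected subgraph with no cut vertex of
its own. An edge is \emph{uncertain} if its interval has positive length. By
Proposition~\ref{propCycle}, we can no longer rely on vertex matrices. We show
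instead that a block attached at one vertex acts on the rest of the matrix, up
to a small error, through a single diagonal entry.

\begin{theorem}\label{thmBlocks}
For each fixed $p$ there is a high-precision algorithm for symmetric interval
matrices whose graph has at most $p$ uncertain edges in each block. The number
of blocks, their sizes and the diagonal intervals are unrestricted.
\end{theorem}

\begin{proof}
Fix the diagonal at its upper end-points.

\emph{One block.} If $\iv B$ is rational with a fixed diagonal and at most $p$
uncertain edges, then $N(\iv B)$ is computable in polynomial time. Indeed, the
coefficients of the characteristic polynomial have degree at most two in each
of the $p$ variables, so they are found by interpolation. All roots are real,
so by Descartes' rule $n_+$ is the number of sign changes among the
coefficients. Finally, for a fixed number of variables, the sign vectors that a
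family of rational polynomials takes on a box can be listed in polynomial time
\cite[Chapter~13]{BPR}.

\emph{Removing a block.} Let $\eta>0$ be rational. Let $\iv M$ have a fixed
diagonal, and the off-diagonal entries of a principal submatrix of $\iv A$. We
construct an integer $c$ and a smaller matrix $\iv M'$ of the same kind such
that, for all $\tau\ge0$,
\begin{align}
N(\iv M-(\tau+\eta)I)&\le c+N(\iv M'-\tau I),\label{eqUp}\\
N(\iv M+(\tau+\eta)I)&\ge c+N(\iv M'+\tau I).\label{eqLow}
\end{align}
If some component of the graph is a single block, let $c$ be its value of $N$
and delete it. Otherwise take a block with exactly one cut vertex $r$. Let
$\iv B$ be the submatrix on this block, with the entry $(r,r)$ replaced by $0$.
Let $\iv C$ be the submatrix on $r$ and the vertices outside the block. For any
$s$, the form of $M$ is the restriction of $(B+sE_r)\oplus(C-sE_r)$ to the
hyperplane where the two copies of $x_r$ agree. Put
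$\phi(s)\coloneqq N(\iv B+sE_r)$. Since $B$ and $C$ vary independently,
\begin{equation}\label{eqGlue}
\phi(s)+N(\iv C-sE_r)-1\le N(\iv M)\le\phi(s)+N(\iv C-sE_r).
\end{equation}
The same holds after any shift of the diagonal of $\iv C$ and the corresponding
entries of $\iv M$. We also need that
\begin{equation}\label{eqDelete}
n_+(X)\le n_+(X^{(r)}+\eta I)
\end{equation}
whenever $x_{rr}\le-\rho^2/\eta$ and the off-diagonal part $y$ of column $r$
has norm at most $\rho$. This is true because the Schur complement of $x_{rr}$
is $X^{(r)}+yy^T/|x_{rr}|\preceq X^{(r)}+\eta I$.

Let $K$ be the least multiple of $\eta$ with $K\ge\rho^2/\eta+|m_{rr}|$. The
function $\phi$ is nondecreasing.

If $\phi(-K)<\phi(K)$, binary search finds $s\in\eta\Z\cap[-K,K]$ with
$\phi(s)<\phi(s+\eta)$. Put $c=\phi(s)$ and $\iv M'=\iv C-sE_r$. The upper
bound in \eqref{eqGlue} at $s$, with $\iv C$ shifted by $-(\tau+\eta)I$, gives
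\eqref{eqUp} by monotonicity. The lower bound at $s+\eta$, with $\iv C$ shifted
by $(\tau+\eta)I$, gives \eqref{eqLow}.

If $\phi(-K)=\phi(K)$, let $c$ be this value and put $\iv M'=\iv C^{(r)}$. By
\eqref{eqGlue} at $s=K$ and by \eqref{eqDelete},
\[
N(\iv M-(\tau+\eta)I)\le c+N(\iv C-KE_r-(\tau+\eta)I)\le c+N(\iv M'-\tau I).
\]
Deleting $r$ and applying \eqref{eqDelete} to $B-KE_r$, we get
\[
N(\iv M+(\tau+\eta)I)\ge N(\iv B^{(r)}+\eta I)+N(\iv M'+\tau I)
\ge\phi(-K)+N(\iv M'+\tau I).
\]
This proves \eqref{eqUp} and \eqref{eqLow} in all cases.

\emph{Iteration.} Start from $\iv M=\iv A-tI$. Deleting vertices preserves the
assumption on the blocks, and after at most $n$ steps the matrix is empty. A
step changes one diagonal entry at most, by a multiple of $\eta$, and the new
modulus is at most $2|m_{rr}|+\rho^2/\eta+\eta$. So all numbers keep polynomial
length, and all binary searches take polynomial time. By \eqref{eqUp} and
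\eqref{eqLow}, the sum $\nu$ of the integers $c$ satisfies
\[
N(\iv A-(t+n\eta)I)\le\nu\le N(\iv A-(t-n\eta)I).
\]
Thus $\nu\ge k$ implies $\ol\lambda_k>t-n\eta$, and $\nu<k$ implies
$\ol\lambda_k\le t+n\eta$. Take $\eta=\eps\rho/(4n)$. A test at the midpoint
turns an enclosure of $\ol\lambda_k$ of length $l$ into one of length at most
$l/2+\eps\rho/4$. Hence $\Oh(\log(2/\eps))$ tests suffice.
\end{proof}

\section{Banded and bounded treewidth case}

A graph of treewidth at most $w$ has an \emph{elimination forest} of width $w$.
This is a rooted forest on the same vertices in which every edge of the graph
joins a vertex to one of its ancestors, and each subtree $T_v$ has a set $R_v$
of at most $w$ graph neighbours outside it. For fixed $w$ it is obtained in
polynomial time from a tree decomposition \cite{Bod}. If $\iv a_{ij}=[0,0]$ for
$|i-j|>w$, one can take $T_v=\{1,\dots,v\}$.

For real matrices of bounded treewidth, eigenvalue location was studied in
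\cite{FHT}. For interval matrices we combine multifrontal elimination \cite{DR}
with dynamic programming over rounded data. Small pivots are avoided by moving
the threshold.

\begin{theorem}\label{thmWidth}
For each fixed $w\ge1$ there is an approximation scheme for symmetric interval
matrices whose graph has treewidth at most $w$. Its running time is
$(n/\eps)^{\Oh(w^2)}$ times a polynomial in the input length.
\end{theorem}

\begin{proof}
Scale so that $\rho=1$, and put
\[
g=\frac{\eps}{4n^2},\qquad h=\frac{g}{4nw},\qquad K=1+\frac{16}{g}.
\]
Let $\iv A_h$ be the finite set of those $A\in\iv A$ whose entries differ from
their lower end-points by multiples of $h$. Every matrix of $\iv A$ is within
distance $nh$ of $\iv A_h$.

\emph{Rounded elimination.} Let $A\in\iv A_h$, $t\in g\Z\cap[-2,1]$ and
$M=A-tI$. Process the vertices from the leaves upwards. At $v$, form the matrix
$F_v$ on $\{v\}\cup R_v$ that agrees with $M$ in row and column $v$ and is zero
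elsewhere. Add to it the matrices $U_u$ of the children $u$ of $v$; note that
$R_u\subseteq\{v\}\cup R_v$. The entry $(v,v)$ of the sum is the pivot. Let
$U_v$, indexed by $R_v$, be its Schur complement with entries rounded down to
$h\Z$. Abort if the pivot is zero or an entry of $U_v$ exceeds $K$ in modulus.

The rounding error $\Delta_v$ has norm at most $wh$, so any sum of distinct
errors has norm at most $g/4$. It affects only rows and columns of proper
ancestors of $v$, which are not yet eliminated. Hence it could have been added
to $M$ at the outset. Put $\Delta^v=\sum_{u\in T_v}\Delta_u$ and
$\tilde M=M+\Delta^v$. Then the pivots in $T_v$ are the exact pivots of
$\tilde M[T_v]$, a matrix that does not involve $\Delta_v$, and
\begin{equation}\label{eqUpdate}
U_v=\Delta^v[R_v]-\tilde M[R_v,T_v]\,\tilde M[T_v]^{-1}\,\tilde M[T_v,R_v].
\end{equation}
In particular, a completed run has $n_+(M+\Delta)$ positive pivots for some
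$\Delta$ with $\|\Delta\|\le g/4$.

\emph{The algorithm.} Let $m(t)$ be the largest number of positive pivots in a
completed run, over all $A\in\iv A_h$, or $-\infty$ if all runs abort. To
compute it, store for each $v$ and each value of $U_v$ the largest attainable
number of positive pivots in $T_v$. Disjoint subtrees use disjoint sets of
entries of $A$. So the table of $v$ is obtained by merging the tables of its
children one at a time, indexed by the partial sum of the $U_u$, and then
trying all values of the at most $w+1$ entries of $A$ that occur in $F_v$. Each
table has $(nK/h)^{\Oh(w^2)}$ cells. We return the largest $t$ with $m(t)\ge k$.

\emph{Correctness.} If $m(t)\ge k$, then $\ol\lambda_k>t-g/4$. Conversely, take
$A\in\iv A_h$ with $\lambda_k(A)\ge\ol\lambda_k-nh$. The interval
$[\lambda_k(A)-\eps/2,\lambda_k(A)]$ contains at least $2n^2$ points of $g\Z$.
The matrices $A[T_v]$ have at most $n^2$ eigenvalues in total, including those
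of $A$, and each is closer than $g/2$ to at most one such point. So the
interval contains $t\in g\Z$ at distance at least $g/2$ from all of them.

In the run for this $A$ and $t$, each $\tilde M[T_v]$ is nonsingular, and its
inverse has norm at most $4/g$. Hence no pivot vanishes. Since
$\|\tilde M[T_v,R_v]\|\le2$, equation \eqref{eqUpdate} gives $\|U_v\|\le K$.
The run is therefore completed. It has at least $k$ positive pivots, because
$\lambda_k(A)-t\ge g/2>\|\Delta\|$. The returned value is thus at least
$\ol\lambda_k-nh-\eps/2\ge\ol\lambda_k-\eps$.
\end{proof}

\section{Hard cases}

All our hardness results come from one construction. Let $H$ be a connected
graph on $m$ vertices. Let $\iv T$ have the diagonal entries $-\deg_H(i)$, the
interval $[-1,1]$ on each edge of $H$, and zeros elsewhere. For an integer
$q\times m$ matrix $C$ with largest absolute row sum $L$, put
\begin{equation}\label{eqGadget}
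\iv M=\begin{pmatrix}\iv T&C^T\\ C&I_q\end{pmatrix},
\qquad \delta=\frac1{4m^2(L+2)^2}.
\end{equation}

\begin{proposition}\label{propGadget}
If $C\sigma=0$ for some $\sigma\in\{\pm1\}^m$, then
$\ol\lambda_{q+1}(\iv M)\ge0$. Otherwise $\ol\lambda_{q+1}(\iv M)<-\delta$.
\end{proposition}

\begin{proof}
Let $s\ge0$. Taking the Schur complement of $(1+s)I_q$ in $M+sI$, we see that
$\lambda_{q+1}(M)\ge-s$ if and only if some unit vector $x$ satisfies
\begin{equation}\label{eqEnergy}
\sum_{ij\in E(H)}\bigl(x_i^2+x_j^2-2t_{ij}x_ix_j\bigr)+\frac{\|Cx\|^2}{1+s}\le s.
\end{equation}
If $C\sigma=0$, this holds with $s=0$, $t_{ij}=\sigma_i\sigma_j$ and
$x=\sigma/\sqrt m$.

Conversely, suppose \eqref{eqEnergy} holds with $s=\delta$. Each term of the
sum is at least $(|x_i|-|x_j|)^2$. Hence $\|Cx\|^2\le2\delta$, and the
Cauchy--Schwarz inequality along a path of $H$ gives
$\bigl||x_i|-|x_j|\bigr|\le\sqrt{m\delta}$ for all $i,j$. The number $m^{-1/2}$
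lies between the least and the greatest $|x_i|$. So, choosing $\sigma_i=\pm1$
with $\sigma_ix_i\ge0$, we have $|\sigma_i-\sqrt m\,x_i|\le m\sqrt\delta$. Each
entry of $C\sigma$ then has modulus at most
$\sqrt{2m\delta}+Lm\sqrt\delta\le1/2$. Being an integer, it is zero.
\end{proof}

A \emph{fan} is a path together with one more vertex adjacent to all its
vertices. It is the graph of a bordered tridiagonal matrix.

\begin{theorem}\label{thmHard}
\begin{enumerate}[(i)]
\item Computing $\ol\lambda_2$ with error at most $\eps\rho$, where $\eps$ is
given in binary, is NP-hard for each of the following classes: matrices whose
graph is a fan, even with an exactly known border; matrices whose graph is some
$K_{2,m}$; pentadiagonal matrices.
\item For planar graphs, computing $\ol\lambda_k$ with error at most $\eps\rho$
is NP-hard even when $1/\eps$ is bounded by a polynomial in $n$. Here $k$ is
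part of the input.
\end{enumerate}
\end{theorem}

\begin{proof}
(i) \textsc{Partition} \cite{GJ} asks, for positive integers $c_1,\dots,c_m$,
whether $\sum\sigma_ic_i=0$ for some signs $\sigma_i$. Apply
Proposition~\ref{propGadget} with $q=1$. If $H$ is a path and
$C=(c_1,\dots,c_m)$, the graph of $\iv M$ is a fan. If $H$ is a star, and $C$
has the entry $0$ at the centre and the $c_i$ at the leaves, the graph is
$K_{2,m}$. In both cases $\delta/\rho$ has polynomial length.

For the pentadiagonal case let $H$ be a path, and pad $C$ with zeros so that
$m$ is a square. Let $Q$ be the Laplacian of this path, and put
\[
D=\sqrt m\,\mathrm{diag}(c_1,\dots,c_m),\qquad
K=m^2\Bigl(2+\frac{2\|D\|^2}{\delta}\Bigr),\qquad
\iv P=\begin{pmatrix}\iv T&D\\ D&I-KQ\end{pmatrix}.
\]
Interleaving the two groups of indices makes $\iv P$ pentadiagonal. In the
second group, pass to an orthonormal eigenbasis of $Q$ starting with
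$(1,\dots,1)^T/\sqrt m$. The nonzero eigenvalues of $Q$ are at least
$4\sin^2(\pi/(2m))\ge1/m^2$. So $P\in\iv P$ becomes
\[
\begin{pmatrix}M&F\\F^T&Y\end{pmatrix},\qquad
\|F\|\le\|D\|,\quad Y\preceq(1-K/m^2)I,
\]
where $M$ is the matrix \eqref{eqGadget} with the same $T$. Since
$2x^TFy\le\frac\delta2\|x\|^2+\frac2\delta\|D\|^2\|y\|^2$, this matrix is
$\preceq(M+\frac\delta2I)\oplus(-I)$. Together with interlacing, this gives
\[
\lambda_2(M)\le\lambda_2(P)\le\max\{\lambda_2(M)+\delta/2,\,-1\}.
\]
Hence $\ol\lambda_2(\iv P)\ge0$ if the instance is solvable, and
$\ol\lambda_2(\iv P)<-\delta/2$ otherwise.

(ii) We reduce from \textsc{One-in-three 3SAT} without negations \cite{GJ}. Add
a variable $\sigma_0$, and write a clause $\{i,j,l\}$ as
$\sigma_0+\sigma_i+\sigma_j+\sigma_l=0$. Since we may normalize $\sigma_0=1$,
this system has a $\pm1$ solution exactly when the instance is satisfiable. Its
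variable--equation incidence graph is connected.

Draw this graph with straight edges in general position. Follow each edge from
its variable to its equation, and place a new variable after each crossing. The
original equation uses the last variable on the edge. Replace a crossing with
incoming variables $x,y$ and outgoing variables $x',y'$ by the equation
$x+2y-x'-2y'=0$. Over $\pm1$ it says that $x'=x$ and $y'=y$. We obtain an
equivalent system $C\sigma=0$ of polynomial size, with $L\le6$ and a connected
plane incidence graph.

Let $H$ join two variables if they are consecutive around some equation vertex.
Then $H$ is connected. Each of its edges can be drawn alongside the two
corresponding incidence edges, so the graph of $\iv M$ is planar. Both $\rho$
and $1/\delta$ are polynomially bounded, and Proposition~\ref{propGadget}
applies.
\end{proof}

Chordal graphs are the patterns that can be eliminated without fill-in. They
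include forests, band patterns and bordered band patterns.

\begin{theorem}\label{thmClass}
Assume $\mathrm{P}\ne\mathrm{NP}$. Let $\G$ be a minor-closed class of graphs,
and consider the symmetric interval matrices whose graph is in $\G$.
\begin{enumerate}[(i)]
\item They admit an approximation scheme if and only if $\G$ has bounded
treewidth.
\item Suppose that $\G$ consists of the minors of some family of chordal
graphs. Then they admit a high-precision algorithm if and only if the blocks of
the graphs in $\G$ have bounded size.
\end{enumerate}
\end{theorem}

\begin{proof}
(i) A minor-closed class of unbounded treewidth contains all planar graphs
\cite{RS}. Apply Theorems~\ref{thmWidth} and~\ref{thmHard}(ii).

(ii) For bounded blocks apply Theorem~\ref{thmBlocks}. Otherwise $\G$ contains
arbitrarily large $2$-connected chordal graphs, because a $2$-connected minor
of a graph is a minor of one of its blocks. By Theorem~\ref{thmHard}(i), it
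suffices to find arbitrarily large fans or graphs $K_{2,m}$ among their minors.

Suppose first that these graphs have unbounded degrees, and let $z$ be a vertex
of large degree in such a graph $G$. Since $G-z$ is connected, a spanning tree
of $G-z$ contracts to a tree on the neighbours of $z$. A large tree has a long
path or many leaves. A long path forms a large fan with $z$. If there are $m$
leaves, contracting the inner vertices to one gives $K_{2,m}$.

If the degrees are bounded, the graphs contain arbitrarily long paths. Being
$2$-connected, they then contain arbitrarily long cycles \cite{Dir}. By
chordality, such a cycle can be triangulated by noncrossing chords. The dual
tree has degrees at most three, so it has a long path. The chords crossed by
this path have their ends on two disjoint paths of the graph, one on each side,
and every vertex of these two paths is an end of such a chord. Contracting the
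shorter of the two gives a large fan.
\end{proof}

\section{Examples}

\begin{example}
The midpoint rule of \cite{Hla17} can miss the bound when sign invariancy
fails, even if the diagonal is exact. Let
\[
\iv A=\begin{pmatrix}
5&[1,2]&0&0\\
[1,2]&4&[2,3]&0\\
0&[2,3]&2&[1,6]\\
0&0&[1,6]&0
\end{pmatrix},\qquad k=2.
\]
The second eigenvector of the midpoint matrix has the signs $(+,-,-,-)$. The
rule therefore selects $b=(1,3,6)$, for which $5.2<\lambda_2<5.3$.

Run Algorithm~\ref{alg} with the root $4$. At $v=1$ it finds
$\mu=5<\ol\lambda_2$ and takes the upper end-point. At $v=2$ it finds
$\mu=(9+\sqrt{17})/2\ge\ol\lambda_2$ and takes the lower one. At $v=3$ it finds
$\mu\le5$ and takes the upper one. The result is $b=(2,2,6)$.

To confirm this, apply \eqref{eqSweep} at $t=6$. It gives the same $b$ and
$d=(-1,2,-6,0)$. Only one $d_v$ is positive, so $\ol\lambda_2\le6$. Moreover,
$A(6)-6I$ is singular with one positive eigenvalue, so $\lambda_2(A(6))=6$.
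Hence $\ol\lambda_2=6$.
\end{example}

\section{Conclusion}

The eigenvalue sets of symmetric tridiagonal interval matrices are computable
exactly in polynomial time, through a finite reduction to real matrices and
without sign invariancy. Vertex attainment extends precisely to forests.
High-precision computation extends to graphs with boundedly many uncertain
edges per block, while one more diagonal or one border makes it NP-hard. For
fixed bandwidth, an approximation scheme is still available.

The classification of high-precision computation is not complete outside the
classes generated by chordal graphs. The simplest case left open is a long
cycle with many uncertain edges, that is, a periodic tridiagonal matrix. For it
we have only the approximation scheme of Theorem~\ref{thmWidth}.

\end{document}
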